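# Optimal Continual Counting under User-level Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dong, Luo, and Yi showed that a running count can be released under user-level $\varepsilon$-differential privacy with error $O(\frac{\kappa}{\varepsilon}\log^{1+\theta}\kappa\cdot\log^{1.5}t\cdot\log\frac1\beta)$ at time $t$. Here $\kappa$ is the largest contribution of any user so far, $\beta$ is the failure probability, and $\theta>0$ is a constant. We improve this bound and prove a matching converse. For any non-decreasing weights with $\sum_i1/w_i\le1$, our mechanism errs by at most a constant times the total contribution of the $L$ heaviest users, where**
$$L=\frac1\varepsilon\Big(w_{\lfloor\log_2\kappa\rfloor+1}\cdot\log^{1.5}t\cdot\sqrt{\min\{\log t,\log\tfrac1\beta\}}+\log\tfrac1\beta\Big).$$
**In particular, the error is $O(\kappa L)$. We show that this dependence on $\kappa$, $t$, $\varepsilon$, and $\beta$ is optimal, including the summability condition on the weights. It follows that $\theta=0$ is impossible, and that the best down-neighborhood optimality ratio on streams of length $T$ is $\Theta(\log^{2.5}T)$. We also obtain matching bounds under approximate differential privacy.**

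***Index Terms*—Differential privacy, Continual observation, User-level privacy, Lower bounds**

## I. Introduction

A service that publishes a running total of clicks or purchases must protect people who appear in its records many times. It usually cannot tell in advance how active they will become. This paper determines how much accuracy that uncertainty costs.

We work in the continual observation model of Dwork et al. [8]. At each step of a possibly infinite stream $D$, either an item owned by some user or a dummy $\perp$ arrives. Let $D_t$ be the first $t$ steps, $F(D_t)$ the number of items in them, and $\kappa(D_t)$ the largest number owned by one user. We require three things of a mechanism.

- **Online:** it releases an estimate $\widetilde F(D_t)$ having seen only $D_t$.
- **Privacy:** on neighboring streams, the distributions of every finite prefix of the output are $\varepsilon$-indistinguishable.
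- **Utility:** $|\widetilde F(D_t)-F(D_t)|$ is small with probability $1-\beta$. The guarantee is *one-shot* if this holds for each $t$ separately, and *all-time* if it holds for all $t$ together.

Under *user-DP*, two streams are neighbors if one results from the other by turning any subset of one user's items into dummies. *Event-DP* is the case where each user has one item.

### A. Previous work on event-DP

For constant $\beta$, the binary tree mechanism [3, 8] has one-shot error $O(\frac1\varepsilon\log^{1.5}t)$ and all-time error $O(\frac1\varepsilon\log^2t)$. Its optimality was settled in 2026. Bairaktari, Dahl, and Larsen [2] and Harrison and Leeman [14] proved that the expected maximum error over $T$ steps is $\Omega(\frac1\varepsilon\log^2T)$. The latter paper also gives tight bounds for the mean squared error and for $(\varepsilon,\delta)$-DP. Both use tree decoders related to that of Ghazi et al. [12].

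These results concern one counter and expected errors. For $K$ counters that one individual may affect at unrelated times, Henzinger, Sricharan, and Steiner [15] proved a lower bound of $\Omega(\frac K\varepsilon\log T)$.

### B. Previous work on user-DP

If a bound on $\kappa$ is known beforehand, group privacy multiplies the event-DP error by that bound. Andersson et al. [1] give sharper Gaussian mechanisms for known participation constraints, with lower bounds for matrix factorization mechanisms.

Without prior knowledge, the best result we know of is that of Dong, Luo, and Yi [6, Theorem III.3]. They track $\kappa=\kappa(D_t)$ with the sparse vector technique and restart a truncated counter whenever the estimate doubles. Their one-shot error is
$$O\Big(\frac{\kappa}{\varepsilon\theta}\cdot\log^{1+\theta}\kappa\cdot\log^{1.5}t\cdot\log\frac1\beta\Big).\tag{1}$$
In their all-time bound, $\log\frac1\beta$ becomes $\log\frac t\beta$. They prove optimality up to polylogarithmic factors. In the static setting, adapting to an unknown $\kappa$ costs only a factor $O(\log\log\kappa)$ [7], which left room for a much smaller overhead in streams.

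### C. Our results

Call a positive non-decreasing sequence $w$ *admissible* if $\sum_i1/w_i\le1$. Examples are $w_i=(i+1)^{1+\theta}/\theta$ and suitable $w_i=O(i\log^2i)$. Let $\mathrm{Top}(D_t,L)$ be the total contribution of the $L$ heaviest users, and let $k=\lfloor\log_2\kappa\rfloor+1$.

**Upper bound** (Theorem III.4). For every admissible $w$, we achieve error $O(\mathrm{Top}(D_t,L))$ with $L$ as follows.

| Guarantee | $L$ |
|---|---|
| One-shot | $\frac1\varepsilon\big(w_k\log^{1.5}t\sqrt{\min\{\log t,\log\frac1\beta\}}+\log\frac1\beta\big)$ |
| All-time | $\frac1\varepsilon\big(w_k\log^2t+\log\frac1\beta\big)$ |

Since $\mathrm{Top}(D_t,L)\le\kappa L$, this implies (1). It is stronger in three ways.

1. The term linear in $\log\frac1\beta$ no longer multiplies any other logarithm. At $\beta=1/t$, the factor $\log^{2.5}t$ in (1) becomes $\log^2t$.
2. The error adapts to skew. Suppose one user has $\kappa$ items, the others have $O(1)$ each, and $\beta$ is constant. Then our error is $O(\kappa+\frac1\varepsilon\log^{1.5}t)$.
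3. The factor $\log^{1+\theta}\kappa$ can be replaced by $\log\kappa\,(\log\log\kappa)^2$, or by any other admissible weight.

**Lower bound** (Theorem V.2). The third improvement could also be obtained by reallocating the privacy budget in [6]. We prove that it is the last one of its kind. If a mechanism for $T$ steps has error $2^{i-1}\alpha_i$ whenever $\kappa(D_t)<2^i$, then
$$\sum_{i\le\frac12\log T}\frac1{\alpha_i}=O\bigg(\frac{\varepsilon}{\log^{1.5}T\sqrt{\min\{\log T,\log\frac1\beta\}}}\bigg).$$
So every mechanism must divide its privacy budget among the scales of $\kappa$, and must pay the full price of continual counting at each scale. The bound holds for $T^{-1/5}\le\varepsilon\le1$, even for offline mechanisms. Under $(\varepsilon,\delta)$-DP, the corresponding tight condition is on $\sum_i1/\alpha_i^2$ (Theorems IV.2 and V.3).

**Sources of the techniques.** Keeping one tree counter per dyadic range of a user's items appears in continual mean estimation [11]. Choosing a truncation level from noisy answers at geometric scales appears in static mechanisms [4, 5]. Our selection rule is a classical change-point estimator [16]. Our noise reweighting uses the exponential weight of the $K$-norm and $\ell_\infty$ mechanisms [13, 17].

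In the lower bound, the four-ary tree score and its telescoping analysis are due to Harrison and Leeman [14], and the use of groups to obtain the dependence on $\delta$ goes back to [17]. We add two ingredients. A clipped soft-maximum statistic handles every failure probability. A direct-sum construction handles counters of unequal accuracy with only polynomially many users.

## II. Preliminaries

### A. Notation

We write $\log x=\max\{1,\log_2x\}$ and $[n]=\{1,\dots,n\}$. Throughout,
$$m_t=\lfloor\log_2t\rfloor+1,\qquad c_i=2^{i-1},\qquad 0<\beta\le1/3.$$
Let $n_j(D_t)$ be the number of users with at least $j$ items in $D_t$. For real $L\ge0$, define
$$\mathrm{Top}(D_t,L)=\sum_{j\ge1}\min\{n_j(D_t),L\}.$$
For integer $L$, this is the total contribution of the $L$ heaviest users. It is at most $\kappa(D_t)L$, and $\mathrm{Top}(D_t,L)/L$ is non-increasing in $L$.

### B. Properties of differential privacy

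A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in E]\le e^\varepsilon\Pr[\mathcal M(D')\in E]+\delta$ for all neighbors $D,D'$ and events $E$. It is $\varepsilon$-DP if $\delta=0$. From now on, neighbors are in the user-DP sense.

Besides post-processing and basic composition, we use two standard facts [9].

- *Group privacy.* For streams that differ in $H$ users, the same inequality holds with parameters $\varepsilon H$ and $\delta\sum_{j=0}^{H-1}e^{j\varepsilon}\le\delta e^{\varepsilon H}/\varepsilon$.
- *Gaussian mechanism.* Let $\varepsilon<1$ and let a vector query have $\ell_2$-sensitivity $\Delta$. Adding independent Gaussian noise of standard deviation greater than $\Delta\sqrt{2\ln(1.25/\delta)}/\varepsilon$ to each entry is $(\varepsilon,\delta)$-DP.

### C. Down-neighborhood optimality

We follow [6, 10]. The *$\rho$-down neighborhood* of $D_t$ consists of the datasets obtained by deleting items of at most $\rho$ users. Let $\mathcal L(D_t,\rho)$ be the infimum of all $\xi$ for which some static $\varepsilon$-DP mechanism has error at most $\xi$, with probability at least $2/3$, on each dataset in this neighborhood.

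A continual mechanism is *$(\rho,c)$-down-neighborhood optimal* if, for every $D$ and $t$, its error is at most $c\,\mathcal L(D_t,\rho)$ with probability at least $2/3$.

### D. Continual counting under event-DP

We use the tree mechanism of [3, 8]. For $\ell\ge1$, *period* $\ell$ is the time interval $[2^{\ell-1},2^\ell-1]$. It carries a complete binary tree of subintervals with $\ell$ levels. Each prefix $[1,t]$ has a fixed decomposition into at most $2m_t$ nodes, all in periods at most $m_t$.

Give each node of period $\ell$ an independent $\mathrm{Lap}(\ell)$ variable. Let $Z_t$ be the sum of these variables over the decomposition of $[1,t]$. Put
$$A_t(b)=\max\{m_t^{1.5}\sqrt b,\ m_tb\},$$
so that $A_t(b)=m_t^{1.5}\sqrt b$ when $b\le m_t$.

**Lemma II.1.** *(a) Let $x,x'$ be real sequences with prefix sums $X,X'$, and let $\lambda>0$. Then $(X_t+\lambda Z_t)_{t\le T}$ and $(X'_t+\lambda Z_t)_{t\le T}$ are $(\|x-x'\|_1/\lambda)$-indistinguishable.*

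*(b) For every $b\ge1$, we have $\mathsf E\exp\big(b|Z_t|/(2A_t(b))\big)\le2e^b$.*

*Proof.* (a) The released sequence is a function of the noisy node sums. A step of period $\ell$ lies in $\ell$ nodes, each with noise $\mathrm{Lap}(\lambda\ell)$. So the log-ratio of the joint densities is at most $\|x-x'\|_1/\lambda$.

(b) Put $s=b/(2A_t(b))$. Then $sm_t\le1/2$ and $4s^2m_t^3\le b$. For $\ell\le m_t$,
$$\mathsf Ee^{\pm s\,\mathrm{Lap}(\ell)}=(1-s^2\ell^2)^{-1}\le e^{2s^2m_t^2}.$$
Multiplying over at most $2m_t$ nodes gives $\mathsf Ee^{\pm sZ_t}\le e^b$. ∎

## III. Continual Counting under User-DP

Fix $\varepsilon>0$ and an admissible $w$. If the stream length $T$ is known, only $w_1,\dots,w_{m_T}$ are used, and one may take them all equal to $m_T$.

### A. Warm-up: one counter per layer

Assign the $j$-th item of each user to *layer* $i$, where $c_i\le j<2c_i$. Let $y_{i,t}$ be the number of layer-$i$ items in $D_t$, divided by $c_i$. Then
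$$y_{i,t}=\frac1{c_i}\sum_{j=c_i}^{2c_i-1}n_j(D_t),\qquad F(D_t)=\sum_{i\le m_t}c_iy_{i,t}.$$
Since $n_j$ is non-increasing in $j$, we have $y_{1,t}\ge y_{2,t}\ge\cdots$ and $y_{i,t}\le n_{c_i}(D_t)$.

Take independent copies $Z^{(i)}$ of the tree noise and set
$$z_{i,t}=\frac{4w_i}{\varepsilon}Z^{(i)}_t.$$
Denote the law of the array $z$ by $\mathsf P_0$, and its expectation by $\mathsf E_0$.

**Lemma III.1.** *The arrays $y,y'$ of neighboring streams satisfy $\|y-y'\|_\infty\le1$. Under $\mathsf P_0$, releasing any finite part of $y+z$ is $\varepsilon/2$-DP.*

*Proof.* Only the items of the user in question can disappear or change layers. In either stream, this user adds to the increments of $y_{i,\cdot}$ a nonnegative sequence of sum at most $1$. So the prefix sums differ by at most $1$, and the increments differ by at most $2$ in $\ell_1$ norm. By Lemma II.1(a), the total privacy loss is at most $\sum_i2\varepsilon/(4w_i)\le\varepsilon/2$. ∎

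Define $\Gamma_{i,t}(b)=64w_iA_t(b)/\varepsilon$. Lemma II.1(b) becomes
$$\mathsf E_0\exp\Big(8b\Big(\frac{|z_{i,t}|}{\Gamma_{i,t}(b)}-1\Big)\Big)\le2e^{-7b}.\tag{2}$$

Adding up all $m_t$ noisy layers would be useless, because the empty top layers carry noise of order at least $t$. We must decide at which layer to stop.

### B. Choosing the last layer

Layer $i$ is worth keeping when $y_{i,t}$ exceeds its noise level. Testing each layer separately would require a union bound over the layers, which loses a non-constant factor. Instead we use the fact that the signal-to-noise ratio is monotone in $i$, and maximize a cumulative sum.

**Lemma III.2.** *Let $y_1\ge\dots\ge y_m\ge0$ and $0<L_1\le\dots\le L_m$. Given $z\in\mathbb R^m$, let $I\in\{0,\dots,m\}$ maximize*
$$\Psi(k)=\sum_{i\le k}\Big(\frac{y_i+z_i}{L_i}-2\Big).$$
*Consider the inequality*
$$\Big|\sum_{i\le I}c_i(y_i+z_i)-\sum_{i\le m}c_iy_i\Big|\le4\sum_{i\le m}c_i\min\{y_i,L_i\}.\tag{3}$$

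*(a) It holds whenever $|z_i|<L_i$ for all $i$.*

*(b) It holds with probability at least $1-6\eta$ if the $z_i$ are independent and, for some $s>0$, each satisfies $\mathsf Ee^{s(|z_i|/L_i-1)}\le\eta\le1/2$.*

*Proof.* Since $y_i/L_i$ is non-increasing, there are $0\le p\le q\le m$ with
$$\{i:y_i\ge3L_i\}=[p],\qquad\{i:y_i>L_i\}=[q].$$
Put $\xi_i=|z_i|/L_i$. Call a nonempty interval $J\subseteq[m]$ *relevant* if it ends at $p$, ends at $q$, or starts at $q+1$. Let $\mathcal E$ be the event that $\sum_{i\in J}\xi_i<|J|$ for every relevant $J$.

In case (a), $\mathcal E$ holds. In case (b), Markov's inequality applied to $\exp(s\sum_{i\in J}(\xi_i-1))$ shows that $J$ fails with probability at most $\eta^{|J|}$. At most three relevant intervals have any given length. So $\mathcal E$ fails with probability at most $3\eta/(1-\eta)\le6\eta$.

Assume $\mathcal E$. For $k<p$,
$$\Psi(p)-\Psi(k)\ge\sum_{k<i\le p}(1-\xi_i)>0.$$
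For $k>q$,
$$\Psi(k)-\Psi(q)\le\sum_{q<i\le k}(\xi_i-1)<0.$$
Hence $p\le I\le q$. The omitted layers therefore contribute at most
$$\sum_{i>p}c_iy_i\le3\sum_ic_i\min\{y_i,L_i\}.$$

It remains to bound the noise. The sequence $(c_iL_i)_{i\le q}$ is positive and non-decreasing, so it is a nonnegative combination of indicators of intervals ending at $q$. By $\mathcal E$,
$$\sum_{i\le I}c_i|z_i|\le\sum_{i\le q}c_iL_i\xi_i\le\sum_{i\le q}c_iL_i\le\sum_ic_i\min\{y_i,L_i\}.$$
Adding the two bounds gives (3). ∎

### C. Reducing the cost of high confidence

Let $B=\lceil\log_2(1/\beta)\rceil\ge2$. When $m_t\ge B$, the threshold $\Gamma_{i,t}(B)$ has the size we want. At earlier times it has order $w_im_tB/\varepsilon$, which is too large. We repair this by making large deviations rarer in all early periods and layers at once.

Define the largest early excess
$$V(z)=\max_{t:\,m_t\le B}\ \max_{i\le m_t}\ \big(|z_{i,t}|-\Gamma_{i,t}(m_t)\big)_+.$$
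Let $\mathsf P_1$ be the law whose density with respect to $\mathsf P_0$ is proportional to $e^{-\varepsilon V(z)/2}$.

**Lemma III.3.** *Under $\mathsf P_1$, releasing any finite part of $y+z$ is $\varepsilon$-DP. Moreover, $\mathsf P_1\le2\mathsf P_0$, and $\mathsf P_1[V\ge4B/\varepsilon]\le\beta/2$.*

*Proof.* We may enlarge the finite part so that it contains every entry on which $V$ depends. Let $f\ge0$ be a bounded measurable function of that part, and let $y,y'$ come from neighbors. Apply Lemma III.1 to the function $o\mapsto f(o)e^{-\varepsilon V(o-y)/2}$. Since $V$ is $1$-Lipschitz in the $\ell_\infty$ norm and $\|y-y'\|_\infty\le1$,
$$\begin{aligned}
\mathsf E_0\big[f(y+z)e^{-\varepsilon V(z)/2}\big]
&\le e^{\varepsilon/2}\,\mathsf E_0\big[f(y'+z)e^{-\varepsilon V(z+y'-y)/2}\big]\\
&\le e^{\varepsilon}\,\mathsf E_0\big[f(y'+z)e^{-\varepsilon V(z)/2}\big].
\end{aligned}$$
The normalizing constant $\mathsf E_0e^{-\varepsilon V/2}$ does not depend on the data, so privacy follows.

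There are $m2^{m-1}$ pairs $(i,t)$ with $i\le m_t=m$. By (2) and Markov's inequality,
$$\mathsf P_0\big[|z_{i,t}|\ge\Gamma_{i,t}(m)\text{ for some such pair}\big]\le m2^me^{-7m}\le2^{-8m}.\tag{4}$$
Thus $\mathsf P_0[V=0]\ge1/2$, and the normalizing constant is at least $1/2$. This gives $\mathsf P_1\le2\mathsf P_0$. It also gives $\mathsf P_1[V\ge4B/\varepsilon]\le2e^{-2B}\le\beta/2$. ∎

We can now state the mechanism. Set $b_t=\min\{m_t,B\}$ for a one-shot guarantee, or $b_t=m_t$ for an all-time guarantee, and let
$$L_{i,t}=\Gamma_{i,t}(b_t)+\frac{4B}\varepsilon=\frac{64\,w_i\,m_t^{1.5}\sqrt{b_t}+4B}{\varepsilon}.$$

> **Algorithm 1: LayeredCount.** Input: $D,\varepsilon,\beta,w$.
>
> 1. Draw the node noises of the first $B$ periods in the first $B$ layers. Accept them with probability $e^{-\varepsilon V(z)/2}$, and otherwise repeat this step.
> 2. For $t=1,2,\dots$:
>    - Compute $y_{i,t}+z_{i,t}$ for $i\le m_t$, drawing any new node noises independently.
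>    - Let $I_t$ maximize $\sum_{i\le k}\big((y_{i,t}+z_{i,t})/L_{i,t}-2\big)$ over $0\le k\le m_t$.
>    - Output $\widetilde F(D_t)=\sum_{i\le I_t}c_i(y_{i,t}+z_{i,t})$.

**Theorem III.4.** *LayeredCount is online and $\varepsilon$-DP. Let $b_t=\min\{m_t,B\}$. For any $D$ and $t$, with probability at least $1-\beta$,*
$$|\widetilde F(D_t)-F(D_t)|\le4\sum_{i\le m_t}c_i\min\{y_{i,t},L_{i,t}\}\le8\,\mathrm{Top}(D_t,L_{k,t})\le8\,\kappa(D_t)L_{k,t},\tag{5}$$
*where $k$ is the least positive integer with $\kappa(D_t)<2^k$. If $b_t=m_t$ instead, then with probability at least $1-\beta$, (5) holds for all $t$ simultaneously.*

*Proof.* Step 1 samples from $\mathsf P_1$ without reading the data. The outputs are post-processing of $y+z$, so privacy follows from Lemma III.3.

*One-shot guarantee.* Suppose $m_t\le B$. On the event $V<4B/\varepsilon$, we have $|z_{i,t}|<L_{i,t}$ for all $i\le m_t$, and Lemma III.2(a) applies.

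Suppose $m_t>B$. Under $\mathsf P_0$ the layers are independent. By (2), Lemma III.2(b) applies with $s=8B$ and $\eta=2e^{-7B}$. The failure probability under $\mathsf P_1$ is thus at most $24e^{-7B}\le\beta$.

*All-time guarantee.* By Lemma III.3 and (4), we have $|z_{i,t}|<L_{i,t}$ for all $t$ and all $i\le m_t$, except with probability
$$\beta/2+2\sum_{m>B}2^{-8m}\le\beta.$$
Lemma III.2(a) then applies at every $t$.

This proves the first inequality in (5). For the second, layers above $k$ are empty, and $L_{i,t}\le L:=L_{k,t}$ for $i\le k$. The term $i=1$ is at most $\min\{n_1,L\}$. For $i\ge2$,
$$c_i\min\{y_{i,t},L\}\le c_i\min\{n_{c_i},L\}\le2\sum_{c_i/2<j\le c_i}\min\{n_j,L\}.$$
These ranges of $j$ are disjoint, so the terms add up to at most $2\,\mathrm{Top}(D_t,L)$. ∎

*Remark 1.* For every $r\ge1$, the sum in (5) is at most $2^rL_{r,t}+\sum_{j\ge2^r}n_j(D_t)$. The last term counts the items lost by truncating each user at $2^r-1$. So the mechanism competes with every truncation level. Taking $r=O(1)$ gives the skewed example in Section I-C.

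*Remark 2.* Each step takes $O(\log^2t)$ arithmetic operations. Step 1 needs at most two trials in expectation, each taking $\tilde O(1/\beta)$ time and space. If this is too expensive, Theorem IV.1 with $R=1$ avoids Step 1 and has the same asymptotic one-shot error for $t\ge1/\beta$.

## IV. Sums and Approximate Privacy

### A. Sum

Suppose the items have values in $[R]$, and let $\varphi$ be the largest total value of one user in $D_t$. The bound of [6] for the running sum is (1) with $\varphi$ in place of $\kappa$ and $\log^{1.5}(tR)$ in place of $\log^{1.5}t$. Layering removes the dependence on $R$. In the next theorem, $\mathrm{Top}$ measures contributions by value.

**Theorem IV.1.** *There is an online $\varepsilon$-DP mechanism for the running sum with one-shot error at most $8\,\mathrm{Top}(D_t,L)\le8\varphi L$, where*
$$L=O\Big(\frac{w_k}\varepsilon\Big(\log^{1.5}t\sqrt{\log\tfrac1\beta}+\log t\log\tfrac1\beta\Big)\Big)$$
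*and $k$ is the least positive integer with $\varphi<2^k$.*

*Proof.* Treat a value $x$ as $x$ unit items arriving in the same step. At time $t$, use $m_{tR}$ layers, noise from $\mathsf P_0$, and thresholds $\Gamma_{i,t}(B)$. The proof of Lemma III.1 is unchanged. By (2) and Lemma III.2(b), inequality (3) fails with probability at most $12e^{-7B}\le\beta$, whatever the number of layers. Conclude as in Theorem III.4. ∎

### B. Approximate privacy

**Theorem IV.2.** *For $\varepsilon,\delta\in(0,1)$, there is an online $(\varepsilon,\delta)$-DP counting mechanism with one-shot error at most $8\,\mathrm{Top}(D_t,L)$, where*
$$L=O\Big(\frac{\log t}{\varepsilon}\sqrt{w_k\log\tfrac1\delta\log\tfrac1\beta}\Big)$$
*and $k$ is as in Theorem III.4.*

*Proof.* Let $s=3\sqrt{\ln(2/\delta)}/\varepsilon$. In layer $i$, give each node of period $\ell$ independent Gaussian noise of variance $\ell w_is^2$.

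For privacy, divide the corresponding node sum by $\sqrt{\ell w_i}$. A unit change in one increment of $y_{i,\cdot}$ moves these scaled sums by $w_i^{-1/2}$ in $\ell_2$ norm. By the triangle inequality, one user moves layer $i$ by at most $2w_i^{-1/2}$. The total $\ell_2$-sensitivity is therefore at most $2$, and the Gaussian mechanism applies.

The prefix noise $z_{i,t}$ has variance at most $2m_t^2w_is^2$. The Gaussian moment generating function then gives (2) with $b=B$ and with $8m_ts\sqrt{w_iB}$ in place of $\Gamma_{i,t}(B)$. Use these thresholds in Lemma III.2(b), and conclude as before. ∎

## V. The Difficulty of Continual Counting under User-DP

We now show that these mechanisms are optimal among guarantees stated in terms of $\kappa$. The following definition describes such a guarantee without assuming a particular formula.

**Definition V.1.** *A mechanism for streams of length $T$ has one-shot profile $(\alpha_1,\dots,\alpha_K)$, where each $\alpha_i>0$, if for every $D$ and every pair $(i,t)\in[K]\times[T]$ with $\kappa(D_t)<2^i$,*
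$$|\widetilde F(D_t)-F(D_t)|\le c_i\alpha_i$$
*with probability at least $1-\beta$. The profile is all-time if, with probability at least $1-\beta$, this holds for all such pairs together.*

By the first inequality in (5), LayeredCount has profile $\alpha_i=8L_{i,T}$.

Throughout this section, $T$ exceeds a sufficiently large absolute constant, and
$$K\le\tfrac12\log T,\qquad T^{-1/5}\le\varepsilon\le1.$$
Put $b^*=\min\{\log T,\log\frac1\beta\}$ for one-shot profiles and $b^*=\log T$ for all-time profiles. The letter $C$ denotes an absolute constant. The mechanism may read the whole stream before answering.

**Theorem V.2.** *Every profile of an $\varepsilon$-DP mechanism satisfies*
$$\sum_{i\le K}\frac1{\alpha_i}\le\frac{C\varepsilon}{\log^{1.5}T\sqrt{b^*}},\qquad\min_i\alpha_i\ge\frac1C\min\Big\{\sqrt T,\ \frac1\varepsilon\log\frac1\beta\Big\}.$$

**Theorem V.3.** *If $1/T\le\delta\le(\varepsilon/\log T)^2$, every profile of an $(\varepsilon,\delta)$-DP mechanism satisfies*
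$$\sum_{i\le K}\frac1{\alpha_i^2}\le\frac{C\varepsilon^2}{b^*\log^2T\,\log(1/\delta)}.$$

The hard stream has one phase per scale, and the same users take part in every phase. In phase $i$, each user contributes $c_i$ items at a random time. Accuracy in that phase reveals information about the arrival times of a group of users. This information adds up over the phases, while group privacy limits the total. The complete proofs are in Appendix A. Here we draw the consequences.

**Corollary V.4.** *Suppose $\log\frac1\beta\le\varepsilon\sqrt T$. If any $\varepsilon$-DP mechanism has a non-decreasing profile $(\alpha_i)_{i\le K}$, then LayeredCount with suitable weights has profile $(O(\alpha_i))_{i\le K}$ of the same type.*

*Proof.* For $i\le K$, set $w_i=2C\varepsilon\alpha_i/(\log^{1.5}T\sqrt{b^*})$. For $i>K$, set $w_i=2^{i-K}w_K$. By the first inequality of Theorem V.2, each of the two ranges contributes at most $1/2$ to $\sum_i1/w_i$. So $w$ is admissible. Finally, $L_{i,T}=O(\alpha_i+\frac1\varepsilon\log\frac1\beta)$, which is $O(\alpha_i)$ by the second inequality. ∎

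Taking $w_i$ proportional to $\alpha_i^2$ shows in the same way that Theorem IV.2 matches Theorem V.3 for non-decreasing one-shot profiles with $\beta\ge1/T$.

**Corollary V.5.** *Fix $\varepsilon\le1$ and $\beta$, and let $f$ be positive and non-decreasing. An $\varepsilon$-DP mechanism on infinite streams with one-shot error $O(\kappa f(\kappa)\log^{1.5}t)$ exists if and only if $\sum_i1/f(2^i)<\infty$.*

*Proof.* If the sum converges, apply Theorem III.4 with $w_i$ proportional to $f(2^{i-1})$. Conversely, such a mechanism has profile $\alpha_i=O(f(2^i)\log^{1.5}T)$ for every $T$. Apply Theorem V.2 with $K=\lfloor\frac12\log T\rfloor$ and let $T\to\infty$. ∎

In particular, the factor $\log^{1+\theta}\kappa$ in (1) cannot be reduced to $\log\kappa$, or even to $\log\kappa\log\log\kappa$.

**Corollary V.6.** *Let $\varepsilon\le1/2$ and $\rho\ge1/(2\varepsilon)$. The best ratio $c$ of a $(\rho,c)$-down-neighborhood optimal $\varepsilon$-DP counting mechanism for streams of length $T$ is $\Theta(\log^{2.5}T)$.*

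*Proof.* A static mechanism tailored to $D_t$ can truncate users at the constant $\kappa(D_t)$ and add Laplace noise. Hence $\mathcal L(D_t,\rho)\le\kappa(D_t)\ln3/\varepsilon$. A $(\rho,c)$-optimal mechanism therefore has profile $\alpha_i=O(c/\varepsilon)$ with $\beta=1/3$. Theorem V.2 with $K=\lfloor\frac12\log T\rfloor$ gives $c=\Omega(\log^{2.5}T)$.

For the upper bound, let $\rho_0=\lfloor1/(2\varepsilon)\rfloor\ge1/(4\varepsilon)$, and delete the $\rho_0$ heaviest users from $D_t$. Since $e^{\varepsilon\rho_0}<2$, group privacy forbids the outputs on the two datasets from lying in disjoint intervals with probability $2/3$ each. Thus $\mathcal L(D_t,\rho)\ge\mathrm{Top}(D_t,\rho_0)/2$.

Now run LayeredCount with $w_i=m_T$ and $\beta=1/3$. Its error is at most $8\,\mathrm{Top}(D_t,L)$ for some $\rho_0\le L=O(\log^{2.5}T/\varepsilon)$. This is at most $8(L/\rho_0)\,\mathrm{Top}(D_t,\rho_0)=O(\log^{2.5}T)\,\mathcal L(D_t,\rho)$. ∎

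*Remark.* When all items equal $1$, the sum, histogram, and maximum frequency problems of [6] become counting. When all items differ, so does distinct count. Theorems V.2 and V.3 therefore apply to these functions too, the last one provided that the item domain has size at least $T$.

## Appendix A: Proofs

### A. Locating a step in noise

Let $N=4^d$, and index vectors by $\{0,\dots,N-1\}$. Write $\mathbf 1_{\ge a}$ for the indicator of the coordinates $j\ge a$.

Call a random vector $z\in\mathbb R^N$ *$(\alpha,\beta)$-accurate* if the following holds for every fixed set $J$ of coordinates: with probability at least $1/2$, at most $2\beta|J|$ indices $j\in J$ have $|z_j|>\alpha$. There are two sufficient conditions.

- If $\Pr[|z_j|>\alpha]\le\beta$ for each $j$, then $z$ is $(\alpha,\beta)$-accurate, by Markov's inequality.
- If $\Pr[\|z\|_\infty>\alpha]\le1/2$, then $z$ is $(\alpha,\beta')$-accurate for every $\beta'>0$.

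**Lemma A.1.** *Let $d\ge54^2$, $\alpha>0$, and $0<\beta\le1/3$. Put*
$$b=\min\{\ln(1/\beta),d\},\qquad\sigma=\frac{54\alpha}{\sqrt{bd}}.$$
*There is a function $\mathrm{Score}(v,a)\in[-d,d]$ with the following properties, where $a$ is uniform in $\{0,\dots,N-1\}$.*

*(i) For every fixed $v\in\mathbb R^N$ and real $\gamma$, we have $\mathsf Ee^{\gamma\,\mathrm{Score}(v,a)}\le e^{\gamma^2d/2}$.*

*(ii) If $z$ is $(\alpha,\beta)$-accurate and independent of $a$, and $0<h\le\sigma$, then*
$$\mathsf E\,\mathrm{Score}(z+h\mathbf 1_{\ge a},a)\ge\frac{dh}{224\,\sigma}.$$

*Proof.* Since $b\ge1$, we have $\sigma\le\alpha$. Build the complete four-ary tree of intervals on the coordinates. The children of a node $J$ are $J_0,J_1,J_2,J_3$, from left to right.

Let $\mathrm{clip}$ be the projection onto $[-\alpha,2\alpha]$, and let $\psi$ be the projection onto $[-1,1]$. With $\lambda=b/(3\alpha)$, define
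$$\Phi_J(v)=\frac1\lambda\ln\Big(\frac1{|J|}\sum_{j\in J}e^{\lambda\,\mathrm{clip}(v_j)}\Big)\in[-\alpha,2\alpha].$$
Let $\chi_J(a)$ be $-1$ if $a\in J_0$, $+1$ if $a\in J_2$, and $0$ otherwise. Summing over the $d$ internal nodes that contain $a$, set
$$\mathrm{Score}(v,a)=\sum_{J\ni a}\chi_J(a)\,\psi\Big(\frac{\Phi_{J_3}(v)-\Phi_{J_1}(v)}{2\sigma}\Big).$$

For fixed $v$, reveal the path to $a$ from the root. The summands are martingale differences in $[-1,1]$, so Hoeffding's lemma gives (i).

For (ii), write $z+h$ for the vector obtained by adding $h$ to every coordinate, and put
$$\Delta_J=\Phi_{J_3}(z+h)-\Phi_{J_1}(z+h),\qquad e_J=\Phi_{J_1}(z+h)-\Phi_{J_1}(z)\in[0,h].$$
Let $v=z+h\mathbf 1_{\ge a}$. If $a\in J_0$, then both $J_1$ and $J_3$ are shifted, and $\Phi_{J_3}(v)-\Phi_{J_1}(v)=\Delta_J$. If $a\in J_2$, then only $J_3$ is shifted, and the difference is $\Delta_J+e_J$. Therefore
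$$\mathsf E\,\mathrm{Score}(v,a)=\frac d4\,\mathsf E_{z,J}\Big[\psi\Big(\frac{\Delta_J+e_J}{2\sigma}\Big)-\psi\Big(\frac{\Delta_J}{2\sigma}\Big)\Big].\tag{6}$$
Here $J$ is independent of $z$. It is drawn by choosing a uniform depth in $\{0,\dots,d-1\}$ and then a uniform node at that depth. The bracket is always nonnegative. We show that it is large with probability at least $1/4$.

*Step 1: $|\Delta_J|\le\sigma$ with probability at least $3/4$.* Fix $z$, and evaluate every $\Phi$ in this step at $z+h$. Let $\bar\Phi_J=\frac14\sum_r\Phi_{J_r}$. Pair child $1$ with child $3$, and child $0$ with child $2$. Two applications of the AM–GM inequality give
$$\begin{aligned}
e^{\lambda\Phi_J}&\ge\tfrac12e^{\lambda(\Phi_{J_1}+\Phi_{J_3})/2}\cosh(\lambda\Delta_J/2)+\tfrac12e^{\lambda(\Phi_{J_0}+\Phi_{J_2})/2}\\
&\ge e^{\lambda\bar\Phi_J}\sqrt{\cosh(\lambda\Delta_J/2)}.
\end{aligned}$$
Hence $\ln\cosh(\lambda\Delta_J/2)\le2\lambda(\Phi_J-\bar\Phi_J)$.

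Average $\Phi_J-\bar\Phi_J$ over each depth and sum over the depths. The sum telescopes to the value at the root minus the average at the leaves, which is at most $3\alpha$. Thus
$$\mathsf E_J\ln\cosh(\lambda\Delta_J/2)\le2b/d.$$

If $|\Delta_J|>\sigma$, then $\lambda|\Delta_J|/2>9\sqrt{b/d}$. The function $u\mapsto\ln\cosh\sqrt u$ vanishes at $0$ and is concave, since its derivative $\tanh(\sqrt u)/(2\sqrt u)$ decreases. As $b\le d$,
$$\ln\cosh\big(9\sqrt{b/d}\big)\ge\frac bd\ln\cosh9\ge\frac{8b}d.$$
Markov's inequality completes the step.

*Step 2: $e_J\ge h/7$ with probability at least $1/2$.* Fix $J$, and call $j\in J_1$ *bad* if $|z_j|>\alpha$ and *good* otherwise. With probability at least $1/2$, the bad fraction is at most $2\beta$. Assume this.

Let $p$ be the probability distribution on $J_1$ with $p_j$ proportional to $e^{\lambda\,\mathrm{clip}(z_j)}$. Any two weights have ratio at most $e^{3\lambda\alpha}=e^b\le1/\beta$. So
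$$\frac{p(\text{bad})}{p(\text{good})}\le\frac{2\beta}{1-2\beta}\cdot\frac1\beta\le6,$$
and $p(\text{good})\ge1/7$.

Since $h\le\alpha$, clipping changes neither $z_j$ nor $z_j+h$ at a good coordinate. By Jensen's inequality and the monotonicity of $\mathrm{clip}$,
$$e_J=\frac1\lambda\ln\sum_jp_je^{\lambda(\mathrm{clip}(z_j+h)-\mathrm{clip}(z_j))}\ge\sum_jp_j\big(\mathrm{clip}(z_j+h)-\mathrm{clip}(z_j)\big)\ge\frac h7.$$

With probability at least $1/4$, the conclusions of both steps hold. Both arguments of $\psi$ in (6) then lie in $[-1,1]$, so the bracket equals $e_J/(2\sigma)\ge h/(14\sigma)$. Substituting into (6) proves (ii). ∎

### B. The hard distribution

Let
$$d=\lfloor\tfrac1{24}\log T\rfloor,\qquad N=4^d,\qquad G=N^2.$$
The construction has three further parameters: an integer $H\le T^{1/4}$, a set $\mathcal I\subseteq[K]$, and a divisor $h_i$ of $H$ for each $i\in\mathcal I$.

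There are $G$ *teams* of $H$ users each. The stream has one *phase* for each $i\in\mathcal I$, in increasing order. Phase $i$ is built as follows.

1. Split every team, in a fixed way, into $H/h_i$ *squads* of $h_i$ users.
2. Create $H/h_i$ consecutive *windows*. The $r$-th window serves the $r$-th squad of every team.
3. Divide each window into $N$ *blocks*. Every block reserves $c_i$ time steps for each of the $Gh_i$ users served by the window.
4. For each window $W$ and team $g$, draw an independent uniform $a_{W,g}\in\{0,\dots,N-1\}$. The squad of team $g$ fills its reserved steps in block $a_{W,g}$ with items. All other steps are dummies.

The total length is $\sum_{i\in\mathcal I}NGHc_i<N^3H2^K\le T$, and we pad with dummies. Each user contributes exactly $c_i$ items in phase $i$. Hence $\kappa(D_t)<2^i$ until that phase ends.

Let $\mathcal M$ have profile $(\alpha_i)$. Put $b=\min\{\ln(1/\beta),d\}$ for a one-shot profile. For an all-time profile, put $b=d$ and use $e^{-d}$ in place of $\beta$ in Lemma A.1. In both cases $b=\Theta(b^*)$. Define
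$$\sigma_i=\frac{54\alpha_i}{\sqrt{bd}},\qquad\hat\sigma_i=\max\{\sigma_i,h_i\}.$$
Let $\mathrm{Score}_i$ be the function of Lemma A.1 for $\alpha=\hat\sigma_i\sqrt{bd}/54\ge\alpha_i$.

Choose a uniform team $g$, independently of $D$ and of the coins of $\mathcal M$. Let $D^{-g}$ be $D$ with this team's items replaced by dummies.

Consider a window $W$ of phase $i$ whose blocks end at times $t_0,\dots,t_{N-1}$. Let $f_W$ be the number of items that one team contributes before $W$ starts. This number is deterministic. For an output sequence $o$, define
$$v_j=\frac{o_{t_j}-F(D^{-g}_{t_j})-f_W}{c_i},\qquad S_W(o)=\mathrm{Score}_i(v,a_{W,g}).$$

**Lemma A.2.** *(i) For any real coefficients $\gamma_W$,*
$$\mathsf E\exp\Big(\sum_W\gamma_WS_W(\mathcal M(D^{-g}))\Big)\le\exp\Big(\frac d2\sum_W\gamma_W^2\Big).$$

*(ii) For every window $W$ of phase $i$,*
$$\mathsf E\,S_W(\mathcal M(D))\ge d\Big(\frac{h_i}{224\,\hat\sigma_i}-2^{-d}\Big).$$

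*Proof.* (i) Condition on $g$, on $D^{-g}$, and on $\mathcal M(D^{-g})$. This fixes the vector $v$ of every window, while the positions $a_{W,g}$ remain independent and uniform. Apply Lemma A.1(i) to each window and multiply.

(ii) Let $o=\mathcal M(D)$ and $z_j=(o_{t_j}-F(D_{t_j}))/c_i$. Then $v=z+h_i\mathbf 1_{\ge a_{W,g}}$. By the profile and the two sufficient conditions above, $z$ has the accuracy required by Lemma A.1.

The vector $z$ does not depend on $g$. Given $D$ and $o$, the position $a_{W,g}$ follows the empirical distribution $\pi$ of $a_{W,1},\dots,a_{W,G}$. Each $\pi(a)$ has mean $1/N$ and variance at most $1/(NG)$, so
$$\mathsf E\sum_a|\pi(a)-1/N|\le\sqrt{N/G}=2^{-d}.$$
Scores lie in $[-d,d]$. Replacing $a_{W,g}$ by an independent uniform position, in both arguments of the score, therefore changes the expectation by at most $d2^{-d}$. Lemma A.1(ii) finishes the proof. ∎

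Part (ii) treats one window at a time. It does not need the joint vector of a team's positions to be nearly uniform given $D$, which would require exponentially many teams.

### C. Proof of Theorem V.2

Let $H$ be the largest power of two not exceeding $T^{1/4}$. For $i\le K$, let $h_i$ be the least power of two that is at least $\max\{1,\sigma_i\}$. Take $\mathcal I=\{i:h_i\le H\}$. Then $\hat\sigma_i=h_i$.

Put
$$S=\sum_WS_W,\qquad M=d\sum_{i\in\mathcal I}\frac H{h_i},\qquad\gamma=\frac1{448}.$$
For large $T$, Lemma A.2(ii) gives $\mathsf E\,S(\mathcal M(D))\ge\gamma M$. We apply Jensen's inequality, then group privacy for each fixed $(D,g)$, and then Lemma A.2(i):
$$e^{\gamma^2M}\le\mathsf Ee^{\gamma S(\mathcal M(D))}\le e^{\varepsilon H}\,\mathsf Ee^{\gamma S(\mathcal M(D^{-g}))}\le e^{\varepsilon H+\gamma^2M/2}.$$
Thus $M\le2\varepsilon H/\gamma^2$, which means
$$\sum_{i\in\mathcal I}\frac1{h_i}\le\frac{2\varepsilon}{\gamma^2d}.$$

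Every $i\notin\mathcal I$ has $h_i\ge2H>T^{1/4}$. For large $T$, these indices add at most $KT^{-1/4}\le\varepsilon/d$ to the sum. Hence $\sum_{i\le K}1/h_i=O(\varepsilon/d)$.

For large $T$ this sum is below $1$, so no $h_i$ equals $1$. Consequently $\sigma_i>1$ and $h_i<2\sigma_i$ for all $i$. Therefore
$$\sum_{i\le K}\frac1{\alpha_i}=\frac{54}{\sqrt{bd}}\sum_{i\le K}\frac1{\sigma_i}=O\Big(\frac{\varepsilon}{d^{1.5}\sqrt b}\Big),$$
which is the first inequality.

For the second, note that $\alpha_i\ge\sigma_i>1$, and put $n=\lfloor2\alpha_i\rfloor+1\le3\alpha_i$. If $n>\sqrt T$, we are done. Otherwise $nc_i\le T$, and we compare the empty stream with one in which $n$ users have $c_i$ items each. The two accuracy intervals at time $T$ are disjoint. Group privacy gives $1-\beta\le e^{\varepsilon n}\beta$, so $\alpha_i\ge n/3=\Omega(\frac1\varepsilon\log\frac1\beta)$. ∎

### D. Proof of Theorem V.3

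Let $\Lambda=\ln(1/\delta)$, so that $2\ln\log T\le\Lambda\le\ln T$. Let $\zeta\in(0,1/2]$ be an absolute constant to be chosen, and set $H=\lfloor\zeta\Lambda/\varepsilon\rfloor$. For large $T$,
$$\frac{\zeta\Lambda}{2\varepsilon}\le H\le T^{1/4}.$$

Take $\mathcal I=[K]$ and $h_i=H$, so that phase $i$ has a single window $W_i$. Put
$$\mu_i=H/\hat\sigma_i\le1,\qquad S=\sum_i\mu_iS_{W_i},\qquad U=d\sum_i\mu_i^2.$$
By the Cauchy–Schwarz inequality,
$$|S|\le d\sum_i\mu_i\le\sqrt{dKU}\le\sqrt U\log T.$$
Lemma A.2(ii) then gives, for large $T$,
$$\mathsf E\,S(\mathcal M(D))\ge\frac U{224}-2^{-d}\sqrt U\log T\ge\frac U{224}-\sqrt U.\tag{7}$$

By Lemma A.2(i), $\Pr[S(\mathcal M(D^{-g}))>x]\le e^{-x^2/(2U)}$ for $x\ge0$. Choose $x=\sqrt{2U(\zeta\Lambda+\ln\log T)}$. Group privacy, together with $\varepsilon H\le\zeta\Lambda$, yields
$$\Pr[S(\mathcal M(D))>x]\le\frac1{\log T}+\frac{\delta^{1-\zeta}}\varepsilon\le\frac2{\log T}.$$
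Hence $\mathsf E\,S(\mathcal M(D))\le x+2\sqrt U$. Comparing with (7),
$$U\le C_1(\zeta\Lambda+\ln\log T),\tag{8}$$
where the absolute constant $C_1$ does not depend on $\zeta$.

Choose $\zeta$ so that $C_1\zeta\ln T\le d/2$ for all large $T$. Then (8) gives $U<d$ for large $T$. So every $\mu_i<1$, which means $\hat\sigma_i=\sigma_i$. Inequality (8) also gives $U=O(\Lambda)$. We conclude that
$$\sum_{i\le K}\frac1{\alpha_i^2}=\frac{54^2}{bd}\cdot\frac U{dH^2}=O\Big(\frac{\varepsilon^2}{b\,d^2\Lambda}\Big),$$
as claimed. ∎
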